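# Maximum Likelihood without Data Perturbation Is Minimax Optimal for Singular Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation of the distribution of $f_*(Z)$, where $Z$ is uniform on a $d$-dimensional cube and $f_*$ is an unknown map into $\mathbb R^D$. Such a distribution is typically singular, and existing theory adds artificial noise to the data before maximizing a likelihood. We show that this is unnecessary. For a coarse-to-fine cascade of ReLU generators, the penalized maximum likelihood estimator based on the raw data attains the minimax Wasserstein rate $n^{-\beta/(2\beta+d-2)}$, up to a logarithmic factor, for every $\beta$-Hölder generator with $\beta\ge1$ and $d\ge2$. No reach, injectivity or rank condition is imposed, and the estimator adapts to $\beta$, $d$ and the noise level. The main step is geometric: outside a small set of cells, a randomly placed grid stabilizes the image of a smooth map in Hellinger distance as well as Gaussian noise does. We also show that the rate proposed by Chae, Kim, Kim and Lin as a lower bound for likelihood methods can be beaten by a power of $n$ for every composite class, even by a single unstructured network with a single level of perturbation.

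## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of
$$X=f_*(Z)+\epsilon, \tag{1.1}$$
where $Z$ is uniform on $(0,1)^d$, the generator $f_*$ takes values in $\mathbb R^D$, and $\epsilon\sim N(0,\sigma_*^2I_D)$ is independent of $Z$. The target is the distribution $Q_*$ of $f_*(Z)$, and the loss is the Wasserstein distance $W_1$. The case of most interest has $d<D$ and a small or zero $\sigma_*$.

Likelihood methods face a well-known difficulty here. A model can gain a large amount of likelihood by following the support closely, and this gain can outweigh the cost of distributing mass incorrectly along the support. Chae, Kim, Kim and Lin (2023) resolved this by adding $N(0,\tilde\sigma^2I_D)$ noise to the observations. For a generator of smoothness $\beta_*$ and intrinsic dimension $t_*$, whose image has positive reach, their sieve maximum likelihood estimator (MLE) has rate
$$n^{-\beta_*/\{2(\beta_*+t_*)\}}+\sigma_* \tag{1.2}$$
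up to a logarithmic factor. Both $\tilde\sigma$ and the architecture depend on unknown quantities. In their Section 3.5, they posed the problem of proving that (1.2) is also a lower bound for the likelihood approach, whatever $\tilde\sigma\ge0$ is used. Since generative adversarial networks (GAN) attain faster rates, this would have separated the two approaches.

In this paper, we show that the likelihood is subject to no such limitation.

Firstly, we construct a sieve on which the penalized MLE, computed from the unperturbed observations, satisfies
$$\mathbb E\,W_1(\hat Q,Q_*)\lesssim\big(n^{-\beta/(2\beta+d-2)}+\sigma_*\big)\log^3n$$
for every $\beta$-Hölder generator (Theorem 6). Both terms are minimax optimal up to logarithmic factors. The estimator depends on none of $\beta$, $d$ and $\sigma_*$. The distribution may have atoms, and its support may have folds, cusps and self-intersections.

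Secondly, the same estimator improves on (1.2) for every composite class in the nearly singular regime. If $Q_*$ has a regular dimension of at least two, it also improves on the GAN rate of Chae (2022); see Theorem 7.

Thirdly, beating (1.2) does not require a special architecture. One unstructured network, one level of perturbation and a size penalty suffice (Theorem 8).

Our sieve has one generator for each resolution of a dyadic grid. Its log-likelihood is a sum over resolutions, so fitting the support cannot be traded against allocating mass. What remains is to control the Hellinger distance between cell probabilities. Moving mass by $\delta$ changes a distribution smoothed at scale $r$ by $O(\delta/r)$ in Hellinger distance. Without smoothing, the probabilities of cells of side $r$ can change by $\sqrt{\delta/r}$, even for a randomly placed grid. We prove that for smooth generators this loss is confined to few enough cells that a network can store their probabilities at no cost in the rate.

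Section 2 introduces the model, Section 3 gives the results, and Section 4 discusses their limits. All proofs are in the appendix.

### 1.1 Related Work

The exponent $\beta/(2\beta+d-2)$ is known. It appears for smooth densities in Niles-Weed and Berthet (2022), on manifolds in Divol (2022) and Tang and Yang (2023), and as a lower bound for generators in Chae (2022). Stéphanovitch et al. (2024) obtained it for general Hölder generators with a GAN tuned to $\beta$ and $d$. Diffusion models attain it under regularity conditions by perturbing the data at many levels (Oko et al., 2023; Tang and Yang, 2024; Azangulov et al., 2024). Our contribution is that the likelihood of the raw data attains it.

The failure of likelihood methods on singular data is discussed by Arjovsky and Bottou (2017), Dai and Wipf (2019) and Loaiza-Ganem et al. (2022). Martinez et al. (2026) extended (1.2) to stratified spaces, again through perturbation.

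Several ingredients of our proofs are classical.

- Multiscale factorizations of a likelihood were studied by Kolaczyk and Nowak (2004), and coarse-to-fine image models by Menick and Kalchbrenner (2019).
- We use the risk bound of Barron and Cover (1991), dyadic transport bounds as in Weed and Bach (2019), and random grids as in Indyk and Thaper (2003).
- Lemma 3 uses the Fourier method of projection theorems (Mattila, 2015). Lemma 4 uses Vitushkin's method of counting cubes (Yomdin and Comte, 2004).
- The proof of Theorem 8 rests on the idea that an optimal network cannot be improved by a cheap modification; compare Shen (1997) and Błasiok et al. (2024).

### 1.2 Notations and Definitions

We write $|x|$ and $|x|_1$ for the Euclidean and $\ell^1$ norms, $B(x,r)$ for the open Euclidean ball, and $\rho(x)=x\vee0$. The density of $N(0,\sigma^2I_D)$ is $\phi_\sigma$. We put $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, write $\mathrm{KL}$ for the Kullback–Leibler divergence, and write $\mathbb P_n$ for the empirical measure.

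Constants in $\lesssim$ may depend on $D$ and the parameters of the generator class, but not on $n$, $f_*$ or $\sigma_*$. We assume that $n$ exceeds a constant of the same kind.

## 2. Cascaded Deep Generative Models

A *network* $g$ is a finite directed acyclic graph. Each hidden node applies $\rho$ to an affine function of its predecessors, and each of the $D$ output nodes is affine in its predecessors. The size $s(g)$ is the number of nodes plus edges. Let $Q_g$ be the law of the output when the inputs are independent and uniform on $(0,1)$.

Let $\mathcal N$ be the set of networks of size at most $n$ whose parameters are multiples of $2^{-b}$ in $[-n^4,n^4]$, where $b=\lceil\log^3n\rceil$. It has at most $\exp(Cs\log^3n)$ members of size $s$. Hence
$$\sum_{g\in\mathcal N}e^{-\lambda s(g)/4}\le1,\qquad \lambda=\log^4n. \tag{2.1}$$

Consider a network with real parameters in $[-n^4,n^4]$, size at most $n$ and depth $O(\log n)$. Rounding its parameters gives a member of $\mathcal N$ and changes its output by at most
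$$2^{-b}\exp(C\log^2n)\le n^{-2}. \tag{2.2}$$

Next we choose a grid, independently of the data. Let $O$ be a Haar distributed orthogonal matrix, let $U$ be independent and uniform on $[-\frac12,\frac12)^D$, and put $\Omega=O(U+[-1,1)^D)$. This cube contains $B(0,\frac12)$. For $0\le j\le J=\lceil\log_2n\rceil$, let $\mathcal C_j$ be the partition of $\Omega$ into half-open cubes of side $r_j=2^{1-j}$. Write $C_j(x)$ for the cell containing $x$.

For $g\in\mathcal N$, let $\nu_g=Q_g+n^{-1}\mathrm{Unif}(\Omega)$. A *cascade* $\mathbf g=(g_1,\dots,g_J)\in\mathcal N^J$ generates a point as follows.

1. Start from the cell $C_0=\Omega$.
2. For $j=1,\dots,J$, draw from the normalization of $\nu_{g_j}$ until a draw falls in $C_{j-1}$. Let $C_j\in\mathcal C_j$ be the cell containing that draw.
3. Output a uniform point of $C_J$.

The output is a measurable function of independent uniform variables, so a cascade is a generator. Its law $Q_{\mathbf g}$ has density
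$$q_{\mathbf g}(x)=r_J^{-D}\prod_{j=1}^J\frac{\nu_{g_j}(C_j(x))}{\nu_{g_j}(C_{j-1}(x))},\qquad x\in\Omega. \tag{2.3}$$
As usual, the model for an observation is the generator plus Gaussian noise:
$$p_{\mathbf g,\sigma}=q_{\mathbf g}*\phi_\sigma,\qquad \mathbf g\in\mathcal N^J,\quad \sigma\in[n^{-5},n^{-4}].$$

## 3. Convergence Rate of a Sieve MLE

### 3.1 Assumption on the True Distribution

We assume (1.1) with $|f_*|\le1/4$, which only fixes the unit of length. We write $f_*\in\mathcal H^\beta_K$ if every component has $\beta$-Hölder norm at most $K$.

We also consider the composite class $\mathcal G$ of Schmidt-Hieber (2020) and Chae et al. (2023). Its members have the form $h_q\circ\cdots\circ h_0$, where the $h_i$ map between bounded cubes of fixed dimensions. Each component of $h_i$ depends on at most $t_i$ variables and lies in $\mathcal H^{\beta_i}_K$. Put $\tilde\beta_i=\beta_i\prod_{l>i}(\beta_l\wedge1)$. Let $(t_*,\beta_*)$ be a pair $(t_i,\tilde\beta_i)$ with the largest ratio, and let $\alpha=t_*/\beta_*$. The Hölder class is the case $q=0$, with $\alpha=d/\beta$.

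**Lemma 1** (Chae et al., 2023, Lemma 5). *Let $f_*\in\mathcal G$ and $n^{-1}\le\delta\le1/2$. There is a network within $\delta$ of $f_*$ uniformly, with parameters in $[-1,1]$, depth $\lesssim\log n$ and size $\lesssim\delta^{-\alpha}\log n$.*

### 3.2 A Sieve MLE

Let $(\hat{\mathbf g},\hat\sigma)$ be any estimator that maximizes
$$\sum_{i=1}^n\log p_{\mathbf g,\sigma}(X_i)-\lambda\sum_{j=1}^Js(g_j) \tag{3.1}$$
to within an additive error of 1. Put $\hat Q=Q_{\hat{\mathbf g}}$. Expectations below include the randomness of the grid.

For a distribution $P$, define
$$H_j^2(P,Q)=\sum_{C\in\mathcal C_j}\big(\sqrt{P(C)}-\sqrt{Q(C)}\big)^2,$$
$$\Gamma_j(P)=\mathbb E\min_{g\in\mathcal N}\Big\{H_j^2(P,Q_g)\log n+\frac{\lambda s(g)}n\Big\}.$$

**Theorem 2.** *If the observations are i.i.d. from any distribution $P$ on $B(0,\frac12)$, then*
$$\mathbb E\,W_1(\hat Q,P)\lesssim\sum_{j=1}^Jr_j\sqrt{\Gamma_j(P)}.$$

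### 3.3 Hellinger Stability of Cell Probabilities

To apply Theorem 2, we need to know how cell probabilities respond to small displacements. Fix $r=r_j$ with $j\ge1$, and let $0<\varepsilon\le1/4$. For a cell $C$, let $C^\pm$ be the concentric half-open cubes of side $(1\pm2\varepsilon)r$. For a finite measure $\mu$, put
$$\chi(\mu)=\sum_{C\in\mathcal C_j}\big(\sqrt{\mu(C^+)}-\sqrt{\mu(C^-)}\big)^2 .$$
For a point mass, $\mathbb E\chi(\mu)$ is of order $\varepsilon$. We need order $\varepsilon^2$.

Call $\mu$ *$(A,r,\varepsilon)$-spread* if $\mu\le\sum_v\mu_v$, where each $\mu_v$ is concentrated on a set of diameter at most $r/4$ and
$$\mu_v(B(x,\ell r))\le a_v\ell^2\quad\text{for all }x\text{ and all }\ell\ge\varepsilon,\qquad\sum_va_v\le A.$$
Roughly, such a measure is at least two-dimensional between the scales $\varepsilon r$ and $r$.

**Lemma 3.** *If $\mu$ is $(A,r,\varepsilon)$-spread and does not depend on the grid, then $\mathbb E\chi(\mu)\lesssim A\varepsilon^2\log^2(1/\varepsilon)$.*

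The image of a smooth generator need not be spread. The next lemma shows that a polynomial image fails to be spread only on a set that is essentially one-dimensional. The bound is uniform over the coefficients.

**Lemma 4.** *Let $p:[0,1]^d\to\mathbb R^D$ be a polynomial map of degree at most $k$ whose image has diameter at most $\omega r$, where $\omega\ge1$. Let $\mu$ be the law of $p(Z)$. There is a union $E$ of at most $C\omega\log(1/\varepsilon)$ balls of radius $r$ such that $\mu|_{E^c}$ is $(C,r,\varepsilon)$-spread. Here $C=C(d,D,k)$.*

These lemmas lead to the following bounds.

**Lemma 5.** *Let $P$ be a distribution on $B(0,\frac12)$, and let $r=r_j$ with $j\ge1$.*

*(i) Always $\Gamma_j(P)\lesssim\log n$. If $P$ is concentrated on $S$ balls of radius $r$, then $\Gamma_j(P)\lesssim\lambda S/n$.*

*(ii) Let $g_0$ be a network with parameters in $[-1,1]$ and depth $\lesssim\log n$. Suppose that $X\sim P$, $Y$ and $Z$ can be coupled so that $|X-Y|\le\delta$ and $|g_0(Z)-Y|\le\delta$, where $\delta\ge1/n$. Then*
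$$\Gamma_j(P)\lesssim(\delta/r)\log n+\lambda s(g_0)/n .$$

*(iii) Suppose in addition that $\delta\le r/8$, and that outside $S$ balls of radius $r$ the law of $Y$ is $(A,r,2\delta/r)$-spread. Then*
$$\Gamma_j(P)\lesssim A(\delta/r)^2\log^3n+\lambda\{s(g_0)+S\}/n .$$

### 3.4 Wasserstein Convergence Rate of a Sieve MLE of $Q_*$

The following is our main result.

**Theorem 6.** *Let $d\ge2$, $\beta\ge1$ and $K>0$. For every $f_*\in\mathcal H^\beta_K$ and every $\sigma_*\ge0$, the estimator (3.1) satisfies*
$$\mathbb E\,W_1(\hat Q,Q_*)\le C\big(n^{-\beta/(2\beta+d-2)}+\sigma_*\big)\log^3n,\qquad C=C(d,D,\beta,K).$$

The case $d=1$ is covered by adding an unused latent coordinate, which gives the rate $n^{-1/2}$.

For composite generators, suppose that for some $m\ge2$ and $A>0$,
$$\text{the image of }f_*\text{ is covered by }Ar^{-m}\text{ balls of radius }r,\quad\text{for all }r\le1. \tag{3.2}$$
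This always holds with $m=D\vee2$.

**Theorem 7.** *Let $f_*\in\mathcal G$ satisfy (3.2), and let $\hat Q$ be the estimator (3.1). The constants below may also depend on $A$ and $m$.*

*(a) If $Q_*(B(x,r))\le Ar^m$ for all $x$ and $r$, then*
$$\mathbb E\,W_1(\hat Q,Q_*)\lesssim\big(n^{-\beta_*/(2\beta_*+t_*-2t_*/m)}+\sigma_*\big)\log^3n.$$

*(b) If $\sigma_*\le1/n$, then without any further assumption*
$$\mathbb E\,W_1(\hat Q,Q_*)\lesssim n^{-(\beta_*+t_*/m)/\{2(\beta_*+t_*-t_*/m)\}}\log^3n.$$

Part (a) covers bounded densities on compact smooth $m$-dimensional manifolds. Its exponent exceeds the exponent $\beta_*/(2\beta_*+t_*)$ of the GAN estimator in Chae (2022). The exponent in (b) exceeds the one in (1.2) for all parameter values.

### 3.5 Data Perturbation

We now return to one network and one level of perturbation. Let $\bar g$ denote $g$ with each output clipped to $[-1,1]$, and put $p_g=Q_{\bar g}*\phi_{\tilde\sigma}$. Let $\tilde X_i=X_i+\tilde\epsilon_i$, with independent $\tilde\epsilon_i\sim N(0,\tilde\sigma^2I_D)$. Define
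$$\hat g\in\arg\max_{g\in\mathcal N}\Big\{\sum_{i=1}^n\log p_g(\tilde X_i)-\lambda s(g)\Big\},\qquad\hat Q_{\rm per}=Q_{\bar{\hat g}} .$$
This is the method of Chae et al. (2023) with finite-precision weights, a fixed model variance, and an architecture selected by a penalty.

**Theorem 8.** *Let $f_*\in\mathcal G$ and $\sigma_*\le1/n$. Put*
$$\kappa=\frac34\vee\frac{D}{D+2+\alpha}<1,\qquad\tilde\sigma=n^{-\beta_*/\{2(\beta_*+\kappa t_*)\}}.$$
*Then $\mathbb E\,W_1(\hat Q_{\rm per},Q_*)\lesssim\tilde\sigma\log^5n$.*

The rate (1.2) corresponds to $\kappa=1$. The improvement comes from using the optimality of $\hat g$ directly, in addition to its Hellinger rate.

### 3.6 Optimality and the Effect of Noise

For completeness, we record the matching lower bound. Its first term is due to Chae (2022). The second follows from standard moment matching, as in Wu and Yang (2020).

**Proposition 9.** *Let $2\le d\le D$, $\beta\ge1$ and $\sigma_*\le1$. Every estimator $\tilde Q$ satisfies*
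$$\sup_{f_*\in\mathcal H^\beta_K,\ |f_*|\le1/4}\mathbb E\,W_1(\tilde Q,Q_*)\gtrsim n^{-\beta/(2\beta+d-2)}+\sigma_*(\log n)^{-2\lceil\beta\rceil-3}.$$

Thus Theorem 6 is sharp up to logarithmic factors for every $\sigma_*\le1$. The proposition also applies to perturbed data. An estimator that sees only data perturbed at level $\tilde\sigma\le1$ has worst-case error at least $\tilde\sigma$, up to a logarithmic factor.

## 4. Discussion

The singularity of $Q_*$ does not force a likelihood method to perturb the data or to lose a power of $n$ relative to GAN. It is enough that the sieve lets the fit at each resolution be chosen separately.

Three limits of the results should be stated. First, they concern near-maximizers of a likelihood, and we give no efficient algorithm for finding one. Sampling from a cascade may also require polynomially many network evaluations. Second, we do not claim that the exponents in Theorems 7 and 8 are optimal. Third, we refute (1.2) as a lower bound for likelihood methods, but we do not determine the exact rate for the particular fixed architecture in Theorem 9 of Chae et al. (2023). Our proof of Theorem 8 enlarges the fitted network slightly, which a hard size constraint does not permit.

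## Appendix A. Proofs

### A.1 A Basic Inequality

Let $Y_1,\dots,Y_n$ be i.i.d. with density $p$. Let $\{p_g:g\in\mathcal N\}$ be densities, and put $L_n(g)=\mathbb P_n\log(p/p_g)$. For every estimator $\hat g$ with values in $\mathcal N$,
$$\mathbb E\,d_H^2(p_{\hat g},p)\le\mathbb E\Big\{L_n(\hat g)+\frac{\lambda s(\hat g)}{2n}\Big\}. \tag{A.1}$$

Indeed, $\mathbb Ee^{-nL_n(g)/2}=\{1-d_H^2(p_g,p)/2\}^n$. By (2.1),
$$\mathbb E\sum_g\exp\Big\{\frac n2d_H^2(p_g,p)-\frac n2L_n(g)-\frac{\lambda s(g)}4\Big\}\le1.$$
Keep only the term $g=\hat g$ and apply Jensen's inequality.

### A.2 Proof of Theorem 2

*Factorization.* The grid is uniformly shifted and $r_J>1/n$. So, with probability at least $1-2D/n$, every $X_i$ is at distance at least $n^{-3}$ from the boundary of $C_J(X_i)$.

Each ratio in (2.3) lies between $(2n2^{JD})^{-1}$ and 1. The density $q_{\mathbf g}$ is constant on the finest cells, and $\sigma\le n^{-4}$. On the above event, uniformly in $\mathbf g$ and $\sigma$,
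$$\Big|\frac{p_{\mathbf g,\sigma}(X_i)}{q_{\mathbf g}(X_i)}-1\Big|\le(2n2^{JD})^J\,\mathbb P\big(|N(0,I_D)|\ge n\big)\le n^{-2}.$$
Hence $\hat{\mathbf g}$ maximizes $\sum_i\log q_{\mathbf g}(X_i)-\lambda\sum_js(g_j)$ to within 2. Off the event, replace $\hat{\mathbf g}$ by an exact maximizer of this criterion. This changes the risk by $O(1/n)$.

The criterion is a sum of $J$ terms, the $j$th involving only $g_j$. Therefore each $\hat g_j$ maximizes its own term to within 2.

*One resolution.* Condition on the grid. For $C\in\mathcal C_j$ with parent $C'$, define the probability mass functions
$$p_j(C)=P(C),\qquad p_{j,g}(C)=P(C')\,\nu_g(C)/\nu_g(C').$$
The factor $P(C')$ does not depend on $g$. Thus (A.1) gives
$$\mathbb E\,d_H^2(p_{j,\hat g_j},p_j)\le\min_g\Big\{\mathrm{KL}(p_j,p_{j,g})+\frac{\lambda s(g)}n\Big\}+\frac2n .$$

Let $\Phi(x,y)=x\log(x/y)-x+y\ge0$. By additivity of $P$ and $\nu_g$,
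$$\mathrm{KL}(p_j,p_{j,g})=\sum_{C\in\mathcal C_j}\Phi(P(C),\nu_g(C))-\sum_{C'\in\mathcal C_{j-1}}\Phi(P(C'),\nu_g(C')).$$
Drop the second sum. We have $\Phi(x,y)\lesssim\{1+\log_+(x/y)\}(\sqrt x-\sqrt y)^2$ and $P(C)/\nu_g(C)\le n2^{JD}$. Hence
$$\mathrm{KL}(p_j,p_{j,g})\lesssim\{H_j^2(P,Q_g)+n^{-1}\}\log n .$$
Averaging over the grid gives $\mathbb E\,d_H^2(p_{j,\hat g_j},p_j)\lesssim\Gamma_j(P)$.

*Transport.* Let $P^{(j)}$ be the law obtained by drawing a cell of $\mathcal C_j$ from $P$ and then running the remaining stages of the fitted cascade. Then $P^{(0)}=\hat Q$ and $W_1(P^{(J)},P)\le\sqrt D\,r_J$.

Couple $P^{(j-1)}$ and $P^{(j)}$ by using the same cell of $\mathcal C_{j-1}$ and a maximal coupling of its children. When the children agree, use the same output. The outputs differ with probability at most $d_H(p_{j,\hat g_j},p_j)$, and they are always within $\sqrt D\,r_{j-1}$ of each other.

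Summing over $j$ proves the theorem. The terms of order $1/n$ are absorbed because $\Gamma_1(P)\ge1/n$. ∎

### A.3 Proof of Lemma 3

Rescale so that $r=1$. After multiplying each $\mu_v$ by the density of $\mu$ with respect to $\sum_v\mu_v$, we may assume $\mu=\sum_v\mu_v$. The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex and homogeneous of degree one, so $\chi$ is subadditive and homogeneous.

It therefore suffices to treat one measure $\mu$ whose support has diameter at most $1/4$ and which satisfies $\mu(B(x,\ell))\le\ell^2$ for $\ell\ge\varepsilon$. Its total mass is at most 1.

*Step 1: mass of slabs.* For a unit vector $\theta$, let $M(\theta)=\sup_t\mu\{x:|\theta\cdot x-t|\le\varepsilon\}$. We claim that, for uniform $\theta$,
$$\mathbb EM(\theta)\lesssim\varepsilon\log(1/\varepsilon). \tag{A.2}$$

The function $2\{\sin(t/2)/(t/2)\}^2$ dominates the indicator of $[-1,1]$. Its Fourier transform is bounded and supported in $[-1,1]$. Fourier inversion gives
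$$M(\theta)\lesssim\varepsilon\int_0^{1/\varepsilon}|\hat\mu(u\theta)|\,du .$$
For $1\le R\le1/\varepsilon$, the bound on balls gives
$$\int_{|\xi|\le2R}|\hat\mu|^2\lesssim\int e^{-|\xi|^2/(4R^2)}|\hat\mu(\xi)|^2d\xi\lesssim R^D\iint e^{-R^2|x-y|^2}d\mu(x)\,d\mu(y)\lesssim R^{D-2}.$$
In polar coordinates, this implies $\mathbb E\int_R^{2R}|\hat\mu(u\theta)|^2du\lesssim R^{-1}$. By Cauchy–Schwarz, $\mathbb E\int_R^{2R}|\hat\mu(u\theta)|\,du\lesssim1$. Summing over dyadic $R$, and using $|\hat\mu|\le1$ for $u\le1$, proves (A.2).

*Step 2: one boundary.* Let $\eta$ be a measure on the line, supported in an interval of length $1/4$. Suppose that every interval of length $2\varepsilon$ has mass at most $M$. Put $F(t)=\eta((-\infty,t))$. We claim that
$$\int\big(\sqrt{F(t+\varepsilon)}-\sqrt{F(t-\varepsilon)}\big)^2dt\le2\varepsilon M\{2+\log(1/\varepsilon)\}. \tag{A.3}$$

Fix $t$ and put $F_k=F(t+2k\varepsilon)$. The increments are at most $M$, and $F_k\le M/\varepsilon$. The terms $(\sqrt{F_{k+1}}-\sqrt{F_k})^2$ with $F_k<M$ sum to at most $2M$. Every other term is at most
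$$(F_{k+1}-F_k)^2/F_{k+1}\le M\log(F_{k+1}/F_k),$$
so these sum to at most $M\log(1/\varepsilon)$. Integrating over $t\in[0,2\varepsilon)$ proves (A.3).

*Step 3: the grid.* Condition on $O$ and use the coordinates of the grid. Averaging over the shift bounds $\chi(\mu)$ by the integral, over $u\in\mathbb R^D$, of the summand for $C=u+[0,1)^D$.

Pass from $C^+$ to $C^-$ by shrinking one coordinate interval at a time. By Cauchy–Schwarz, this costs a factor $D$. For the $i$th change, fix the other coordinates of $u$. Only a set of bounded volume of these contributes. Restrict $\mu$ to the other $D-1$ intervals, and let $\eta$ be the projection of this restriction onto the $i$th axis.

The two removed strips are at distance at least $1/2$, so the support of $\eta$ meets at most one of them. The integral over $u_i$ is therefore bounded by (A.3) and its reflection, with $M=M(Oe_i)$. Thus
$$\mathbb E[\chi(\mu)\mid O]\lesssim\varepsilon\log(1/\varepsilon)\sum_{i=1}^DM(Oe_i).$$
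Each $Oe_i$ is uniform on the sphere, and (A.2) completes the proof. ∎

### A.4 Proof of Lemma 4

We use two published facts.

1. The volume of the fibers of a semialgebraic family of subsets of a fixed cube is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte et al., 2000). It is therefore definable in the structure $\mathbb R_{\rm an,exp}$.
2. This structure is o-minimal (van den Dries and Miller, 1994). Hence the members of a definable family of sets have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).

Rescale so that $r=1$. For $0<\ell\le1$ and $A>0$, put
$$w(x)=\int(1+|x-y|^2)^{-D}d\mu(y),\qquad E_\ell=\{x:\mu(B(x,\ell))>A\ell^2w(x)\}.$$
Both $\mu(B(x,\ell))$ and $w(x)$ are volumes of semialgebraic subsets of a unit cube, the second being a subgraph. The parameters are $x$, $\ell$ and the coefficients of $p$.

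Consequently, the intersection of $E_\ell$ with any axis-parallel affine subspace has at most $N_0=N_0(d,D,k)$ components. This bound does not depend on $p$, $\ell$ or $A$.

Let $N$ be the number of half-open unit lattice cubes that meet $E_\ell$. It is finite, because $E_\ell$ has diameter at most $\omega+2$. For $T\subset\{1,\dots,D\}$, let $V_T$ be the $|T|$-dimensional volume of the projection of $E_\ell$ onto the coordinates in $T$, with $V_\emptyset=1$.

*Step 1.* We claim that
$$N\le4^DN_0\sum_TV_T. \tag{A.4}$$
Shift the lattice uniformly at random. For each closed shifted cube that meets $E_\ell$, take a face of smallest dimension that meets $E_\ell$. The relative boundary of this face misses $E_\ell$. So the face contains, in its relative interior, a whole component of the intersection of $E_\ell$ with the affine hull of the face.

A face belongs to at most $2^D$ cubes. Among the lattice flats obtained by fixing the coordinates in $T$, the expected number that meet $E_\ell$ is $V_T$. Hence the expected number of shifted cubes meeting $E_\ell$ is at most $2^DN_0\sum_TV_T$. Each shifted cube meets at most $2^D$ of the original cubes, which proves (A.4).

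*Step 2.* Fix a unit cube, and take a maximal $2\ell$-separated set of points of $E_\ell$ in it. The balls of radius $\ell$ about these points are disjoint. They lie in the 1-neighborhood of the cube, whose $\mu$-mass is at most $C_Dw(x)$ for every $x$ in the cube. By the definition of $E_\ell$, there are at most $C_D/(A\ell^2)$ such points.

Thus $E_\ell$ is covered by $C_DN/(A\ell^2)$ balls of radius $2\ell$. It follows that
$$V_T\le C_D'N\ell^{|T|-2}/A\le C_D'N/A\qquad\text{for }|T|\ge2 .$$
For $|T|=1$ we have $V_T\le\omega+2$. Choose $A=A(d,D,k)$ so large that the terms with $|T|\ge2$ contribute at most $N/2$ to (A.4). Then $N\le C\omega$.

*Step 3.* Cover the sets $E_\ell$, for all dyadic $\ell\in[\varepsilon,1]$, by a union $E$ of $C\omega\log(1/\varepsilon)$ unit balls. For $x\notin E$ and every $\ell\in[\varepsilon,1]$, we have $\mu(B(x,\ell))\le4A\ell^2w(x)$.

Partition $\mathbb R^D$ into congruent cubes $R_v$ of diameter $1/4$, and put $\mu_v=\mu|_{R_v\setminus E}$. If $\ell\ge\varepsilon$ and $B(x,\ell)$ contains a point $x'\in R_v\setminus E$, then
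$$\mu_v(B(x,\ell))\le\mu(B(x',2\ell\wedge1))\le16A\ell^2\sup_{R_v}w .$$
Since $\sum_v\sup_{R_v}w\le C_D$, the lemma follows. ∎

### A.5 Proof of Lemma 5

A constant network gives $\Gamma_j\lesssim\log n$. If a network constructed below would have size larger than $n$, the asserted bound already follows from this.

We use the following sampler. A distribution on $S'\le n$ cell centers is the image of one uniform variable under a step function. Replacing the jumps by ramps of width $n^{-2}$ gives a network of size $\lesssim S'$ and bounded depth. It agrees with the step function with probability at least $1-1/n$. By (2.2), rounding does not move these outputs out of their cells.

**(i)** The $S$ balls meet $\lesssim S$ cells. Sampling their centers with the probabilities given by $P$ yields $H_j^2\le2/n$.

**(ii)** Let $g$ be the rounding of $g_0$, so that $|X-g(Z)|\le3\delta$. The shifted grid separates these two points with probability $\lesssim\delta/r$. Hence $\mathbb EH_j^2(P,Q_g)\lesssim\delta/r$.

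**(iii)** Let $x_1,\dots,x_S$ be the centers of the balls, and let $E$ be their union. We may discard balls that $Y$ never enters, so the centers are bounded. Put
$$\varphi(x)=1\wedge\sum_{v=1}^S\rho\big(1+2\sqrt D-|x-x_v|_1/r\big),\qquad\gamma=1\{V<\varphi(g_0(Z))\},$$
where $V$ is a new uniform input.

If $Y\in E$, then $\gamma=1$. If $\gamma=1$, then $X$ is within $Cr$ of some $x_v$, so it lies in one of $\lesssim S$ cells.

Let $W$ be generated from another new input, with the conditional law of the center of $C_j(X)$ given $\gamma=1$. If that event is null, take $W=0$. Consider the output that equals $g_0(Z)$ when $\gamma=0$ and $W$ when $\gamma=1$.

To implement it, use the sampler for $W$ and replace $\gamma$ by $1\wedge\rho(n\{\varphi(g_0(Z))-V\})$. Then apply, coordinatewise, the selector
$$\rho(y+M-2M\gamma)+\rho(y'+M-2M(1-\gamma))-M. \tag{A.5}$$
For $|y|,|y'|\le M$, this equals $y$ at $\gamma=0$ and $y'$ at $\gamma=1$. After rounding, we obtain $g\in\mathcal N$ with $s(g)\lesssim s(g_0)+S$.

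With probability at least $1-2/n$, the output of $g$ equals a variable $X'$ with two properties:

- On $\{\gamma=1\}$, the cells of $X'$ and $X$ have the same law.
- On $\{\gamma=0\}$, we have $|X'-Y|\le2\delta$.

Put $\varepsilon=2\delta/r$ and $\mu=\mathbb P(Y\in\cdot\,,\gamma=0)$. This measure is $(A,r,\varepsilon)$-spread and does not depend on the grid. Both $\mathbb P(X\in C,\gamma=0)$ and $\mathbb P(X'\in C,\gamma=0)$ lie between $\mu(C^-)$ and $\mu(C^+)$.

Adding the same nonnegative number to $x$ and $y$ does not increase $(\sqrt x-\sqrt y)^2$. Therefore $H_j^2(P,Q_g)\lesssim\chi(\mu)+1/n$. Lemma 3 completes the proof. ∎

### A.6 Proofs of Theorems 6 and 7

Let $\varsigma=\sigma_*(\sqrt D+2\sqrt{\log n})$. The loss is bounded, so we may assume $\varsigma<1/4$. By Gaussian concentration, all $n$ noise vectors have norm at most $\varsigma$ with probability at least $1-1/n$.

Condition on this event. The observations are then i.i.d. from a law $P$ on $B(0,\frac12)$, the variable $Z$ is still uniform, and $|X-f_*(Z)|\le\varsigma$. Since $W_1(P,Q_*)\le\varsigma$, it suffices to bound the sum in Theorem 2.

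**Proof of Theorem 6.** Put $h=1/\lceil n^{1/(2\beta+d-2)}\rceil$, so that $h^{1-d/2}n^{-1/2}\asymp h^\beta$. Partition the latent cube into $h^{-d}$ cubes of side $h$. On each, replace $f_*$ by a Taylor polynomial of degree $\lceil\beta\rceil-1$. Let $Y$ be the value of this piecewise polynomial at $Z$.

By Lemma 1, the coupling in Lemma 5 holds with
$$\delta=Ch^\beta+\varsigma,\qquad s(g_0)\lesssim h^{-d}\log n .$$
We distinguish three ranges of $r=r_j$.

(Case 1) $r<8\delta$. By Lemma 5(i), these levels contribute $\lesssim\delta\sqrt{\log n}$ in total.

(Case 2) $r\ge h\vee8\delta$. Since $f_*$ is Lipschitz, $P$ is concentrated on $\lesssim r^{-d}$ balls of radius $r$. As $d\ge2$, each level contributes
$$r\sqrt{\Gamma_j}\lesssim r^{1-d/2}\sqrt{\lambda/n}\lesssim h^\beta\log^2n .$$

(Case 3) $8\delta\le r<h$. Each polynomial piece has an image of diameter $\lesssim h$. Apply Lemma 4 to every piece, with $\varepsilon=2\delta/r$, and take the union of the exceptional sets. This union consists of
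$$S\lesssim h^{-d}(h/r)\log n$$
balls. The law of $Y$ is the average of the laws of the pieces, so it is $(C,r,\varepsilon)$-spread outside these balls. Lemma 5(iii) gives
$$r\sqrt{\Gamma_j}\lesssim\delta\log^{3/2}n+\sqrt{r/h}\;h^\beta\log^{5/2}n .$$

There are $\lesssim\log n$ levels, and the last term sums geometrically. The total is $\lesssim h^\beta\log^3n+\varsigma\log^{5/2}n$, as required. ∎

**Proof of Theorem 7.** For $s$ to be chosen, put $h=s^{-1/m}$, $\delta_0=s^{-1/\alpha}$, $\delta=\delta_0+\varsigma$ and $Y=f_*(Z)$. Lemma 1 gives $g_0$ of size $\lesssim s\log n$. By (3.2) and Lemma 5(i), each level with $r\ge h\vee\varsigma$ contributes $\lesssim h\sqrt{s/n}\,\log^2n$.

(a) Choose $s$ so that $\delta_0=h\sqrt{s/n}$. Then $\delta_0=n^{-1/(2+\alpha-2\alpha/m)}$.

Split the image of $f_*$ into $\lesssim r^{-m}$ sets of diameter at most $r/4$. On each, $Q_*$ gives a ball of radius $\ell r$ mass at most $Ar^m(\ell\wedge1)^m\le Ar^m\ell^2$. Hence $Q_*$ is $(C,r,\varepsilon)$-spread for every $\varepsilon$.

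For $8\delta\le r<h$, Lemma 5(iii) with $S=0$ gives
$$r\sqrt{\Gamma_j}\lesssim\delta\log^{3/2}n+(r/h)\delta_0\log^{5/2}n .$$
The levels with $r<8\delta$ are treated as in Case 1. Summing proves (a).

(b) Choose $s$ so that $\delta_0=hs/n$, that is, $s=n^{1/(1+1/\alpha-1/m)}$. Then $\delta_0\ge1/n$, so $\varsigma\lesssim\delta_0\sqrt{\log n}$.

For $r<h$, Lemma 5(ii) gives $r^2\Gamma_j\lesssim r\delta_0\log^5n$. The levels with $r<\varsigma$ contribute $\lesssim(\log n)/n$. The total is $\lesssim\sqrt{h\delta_0}\,\log^3n$, and
$$\sqrt{h\delta_0}=n^{-(1+\alpha/m)/\{2(1+\alpha-\alpha/m)\}} .$$
This is the asserted rate. ∎

### A.7 Proof of Theorem 8

Write $\sigma=\tilde\sigma$, $\hat Q=\hat Q_{\rm per}$ and $\hat p=p_{\hat g}$. Let $P$ and $p$ be the law and density of $\tilde X_1$, and let $\mathbb P_n$ refer to the perturbed data. Put
$$s_1=n\sigma^2=\sigma^{-2\kappa\alpha},\qquad e_0=(n\sigma^\alpha)^{-1/(2+\alpha)} .$$
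Let $r\asymp s_1^{-1/D}$ be a power of two. The definition of $\kappa$ gives
$$\sigma\le e_0\le\sqrt\sigma,\qquad re_0\lesssim\sigma,\qquad\sigma^{-3\alpha/2}\le s_1. \tag{A.6}$$

*Step 1: preliminary bounds.* By convexity, $\mathrm{KL}(p,p_g)\le\mathbb E|X-\bar g(Z)|^2/(2\sigma^2)$. Note that $\sigma_*\le1/n\le\sigma^2$.

Apply Lemma 1 and (2.2) with accuracy $\sigma e_0$. This gives a member of $\mathcal N$ of size $\lesssim ne_0^2\log n$ and divergence $\lesssim e_0^2$. By (A.1) and the optimality of $\hat g$,
$$\mathbb E\Big\{d_H^2(\hat p,p)+\frac{\lambda s(\hat g)}{2n}\Big\}\le\mathbb E\Big\{L_n(\hat g)+\frac{\lambda s(\hat g)}n\Big\}\le e^2,\qquad e^2=Ce_0^2\log^5n. \tag{A.7}$$
Together with (A.1), this implies $|\mathbb EL_n(\hat g)|\le e^2$. It also implies $\mathbb P(s(\hat g)>n/2)\lesssim e^2$.

Accuracy $\sigma^{3/2}$ gives a second, deterministic network $g_1\in\mathcal N$ with $s(g_1)\lesssim s_1\log n$ and $\mathrm{KL}(p,p_{g_1})\lesssim\sigma$. Let $\Delta$ be the positive part of $\mathbb P_n\log(\hat p/p_{g_1})$. By optimality, this log ratio is at least $-\lambda s(g_1)/n$. Hence
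$$\mathbb E\Delta\le\mathrm{KL}(p,p_{g_1})+e^2+\lambda s(g_1)/n\lesssim\sigma\log^5n. \tag{A.8}$$

*Step 2: test functions.* Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $\bar x$ denote $x$ clipped to $[-1,1]^D$. Define
$$\psi_r(x)=\min_{v\in r\mathbb Z^D\cap[-1,1]^D}\big\{r\lceil\psi(v)/r\rceil+|\bar x-v|_1\big\}.$$
The function $\psi(\bar x)-\psi_r(x)$ is $O(r)$ in size and has a bounded Lipschitz constant. Passing to the Gaussian convolutions therefore gives
$$(\hat Q-Q_*)(\psi-\psi_r)\lesssim\sigma+r\,d_H(\hat p,p). \tag{A.9}$$

Put $\varphi=\frac12+c\psi_r$, where $c=c(D)$ is a power of two small enough that $0\le\varphi\le1$. There are at most $\exp(Cs_1\log n)$ such functions. Each is computed exactly by a network of size $\lesssim s_1$ with admissible parameters. By Hoeffding's inequality,
$$\mathbb E\sup_\varphi|(\mathbb P_n-P)\varphi|\lesssim\sigma\sqrt{\log n}. \tag{A.10}$$

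Let $\varphi^\circ(x)$ be the posterior mean of $\varphi(Y)$ when $Y\sim\hat Q$ and $x$ is observed from $N(Y,\sigma^2I_D)$. The posterior mean of $\exp\{|Y-x|^2/(2\sigma^2)\}$ equals $\phi_\sigma(0)/\hat p(x)$. By Jensen's inequality,
$$|\varphi^\circ(x)-\varphi(x)|\lesssim\sigma\sqrt{\log\{\phi_\sigma(0)/\hat p(x)\}}.$$
The differential entropy of $p$ is bounded above by a constant, because its second moment is bounded. With $\mathbb EL_n(\hat g)\le e^2$, this gives
$$\mathbb E\sup_\varphi\mathbb P_n|\varphi^\circ-\varphi|\lesssim\sigma\sqrt{\log n}. \tag{A.11}$$

*Step 3: modifying the fitted network.* Let $t\asymp\sigma\log^{5/2}n$ be a power of two, and suppose $s(\hat g)\le n/2$. Build a network $g'$ as follows.

- Compute the clipped output $Y$ of $\hat g$. The formula $1-\rho(2-\rho(y+1))$ does this with $O(1)$ additional size.
- With a new input $V$, compute $\gamma=1\wedge\rho(n^2\{t\varphi(Y)-V\})$.
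- Use (A.5) to select $Y$ when $\gamma=0$, and an independent output of $\bar g_1$ when $\gamma=1$.

Then $s(g')\le s(\hat g)+Cs_1\log n$ and $g'\in\mathcal N$. As measures,
$$Q_{\bar g'}\ge(1-t\varphi)\hat Q+\theta Q_{\bar g_1},\qquad\theta=(t\hat Q\varphi-n^{-2})_+\le t .$$
Consequently,
$$p_{g'}/\hat p\ge(1-t\varphi^\circ)(1+\theta p_{g_1}/\hat p).$$

We have $\log(1-u)\ge-u-u^2$ for $0\le u\le1/2$. Concavity of the logarithm also gives
$$\log(1+\theta y)\ge\theta\log y-(1-\theta)\log(1-\theta)\ge\theta\log y+\theta-\theta^2 .$$
By the optimality of $\hat g$,
$$Ct^2\ge\mathbb P_n\log(p_{g'}/\hat p)\ge\theta-t\,\mathbb P_n\varphi^\circ-2t^2-t\Delta .$$
Dividing by $t$ gives, simultaneously for all $\varphi$,
$$\hat Q\varphi-\mathbb P_n\varphi^\circ\lesssim t+\Delta. \tag{A.12}$$

*Step 4: conclusion.* Write
$$c(\hat Q-Q_*)\psi_r=(\hat Q\varphi-\mathbb P_n\varphi^\circ)+\mathbb P_n(\varphi^\circ-\varphi)+(\mathbb P_n-P)\varphi+(P-Q_*)\varphi .$$
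The last term is $O(\sigma)$. Take the supremum over $\psi$, and use Kantorovich duality with (A.6)–(A.12). This yields
$$\mathbb EW_1(\hat Q,Q_*)\lesssim re+t+\mathbb E\Delta+e^2\lesssim\sigma\log^5n .\qquad∎$$

### A.8 Proof of Proposition 9

*First term.* Adding noise cannot reduce the minimax risk, so take $\sigma_*=0$. Let $h$ be as in the proof of Theorem 6, and let $z_I$ be the lower corners of the latent cubes. Fix a smooth $\psi$ supported in $(\frac13,\frac23)^d$ with $\int\psi=1$. For $\tau_I\in\{0,1\}$, put
$$f_\tau(z)=z+ch^\beta\sum_I\tau_I\,\psi\big((z-z_I)/h\big)e_1 .$$
After a fixed rescaling and an embedding in $\mathbb R^D$, these maps belong to the class.

For small $c$, each $f_\tau$ maps every latent cube diffeomorphically onto itself. Changing one $\tau_I$ changes the law by a squared Hellinger distance $\lesssim c^2h^{2\beta-2+d}\lesssim c^2/n$.

Let $\zeta$ be Lipschitz, supported in the unit cube, and equal to the first coordinate on $[\frac14,\frac34]^d$. Put $\zeta_I(x)=h\zeta((x-z_I)/h)$. Then $Q_{f_\tau}\zeta_I$ equals a constant plus $c\tau_Ih^{\beta+d}$. The sums $\sum_I\pm\zeta_I$ are uniformly Lipschitz, so
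$$W_1(Q,Q_{f_\tau})\gtrsim\sum_I|Q\zeta_I-Q_{f_\tau}\zeta_I|\qquad\text{for every }Q.$$
Assouad's lemma gives the lower bound $h^\beta$.

*Second term.* Let $k=\lceil\log n\rceil$, and let $L_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, with $\|L_k\|_\infty=1$. Consider the densities $1$ and $1+\eta L_k$, where $\eta=\frac12(2k^2)^{-\lceil\beta\rceil}$.

By Markov's polynomial inequality, their quantile functions $G_0,G_1$ have bounded derivatives up to order $\lceil\beta\rceil$. So the generators $c\sigma_*G_i(z_1)e_1$ belong to the class for a small $c\le1$. Testing against $L_k$, whose Lipschitz constant is at most $2k^2$, shows that their laws are at Wasserstein distance $\gtrsim\sigma_*\eta k^{-3}$.

The two densities have the same moments of order less than $k$. The Hermite expansion of the Gaussian density bounds the $L^1$ distance between the two observation laws by $\sum_{i\ge k}(i!)^{-1/2}=o(1/n)$. Le Cam's two-point method completes the proof. ∎
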